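# On the amount of ordering needed in nonlinear error-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The consistency theory of the $L_1$-norm estimator in the nonlinear functional relation uses side information, for instance that the unknown design points increase. We ask how much of this ordering is needed. Suppose that only the order between $M$ batches of observations is known, and put $\kappa=\ln n/\ln M$. For analytic regression functions and an unknown error distribution we construct an estimator with risk of order $n^{-1/2}\kappa^{O(\kappa)}$. For the power law and $M\ge\ln n$ we prove a lower bound of the same form, even with known normal errors.

**Key words:** Nonlinear functional relation, ordered nuisance parameters, grouping, cumulants, minimum contrast estimates, minimax rate.

**AMS subject classification:** 62F12, 62J02, 62C20.

## 1 Introduction

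In a functional error-in-variables model every observation carries its own unknown design point. If these points are unrestricted and the model is nonlinear, least squares is in general inconsistent, see Kukush and Zwanzig (1996). Zwanzig (1997) pointed out that an experimenter who cannot measure concentrations exactly may still know that they increase. Under this complete ordering she obtained the rate $(\ln n/n)^{1/3}$ for the $L_1$-norm estimator.

For a straight line much less is enough: Wald (1940) needs only two ordered groups. For a curve the group means miss the graph, typically by $M^{-2}$ if there are $M$ groups. Entropy bounds also lead only to powers of $1/M$, because the nuisance set then contains cubes of dimension $n/M$. This suggests that the parametric rate requires some definite power of $n$ groups. We shall see that every positive power suffices.

Corrections for curvature are known when the measurement error is small. Wolter and Fuller (1982) treat the second order, and Evdokimov and Zeleneev (2023) any fixed order. For errors of fixed size with a known density, Taupin (2001) and Butucea and Taupin (2008) use deconvolution. Under normal errors their rates are parametric only for special regression functions. The removal of unknown independent errors by mixed cumulants is due to Geary (1942), and Schennach and Hu (2013) use it to identify nonlinear models. Our estimator combines Wald's groups with Geary's cumulants, in an expansion whose order may grow with $n$.

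Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). By this method Chen, Gu and Kwon (2025) exclude polynomial rates for regression on a nonanalytic function of a noisy variable. Here the joint moments have to be matched on short arcs of two analytic curves.

The purpose of this paper is to find the minimax risk $\mathcal R_n(M)$ when only $M$ batches are ordered. The answer is
$$
c\,\kappa^{c\kappa}\le\sqrt n\,\mathcal R_n(M)\le C\,\kappa^{C\kappa},\qquad \kappa=\frac{\ln n}{\ln M},\qquad \ln n\le M\le n. \tag{1}
$$
The upper bound holds for every analytic model satisfying a contrast condition, and the lower bound for the power law. In particular $n^{-1/2+o(1)}$ is attainable in all these models exactly when $M$ grows faster than every power of $\ln n$. To our knowledge neither bound was known. Section 2 states the assumptions. The estimator is constructed in Section 3, and designs which cannot be distinguished in Section 4. The theorems are collected in Section 5.

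## 2 The general setting

We observe
$$
y_i=g(\xi_i,\beta)+\varepsilon_{1i},\qquad x_i=\xi_i+\varepsilon_{2i},\qquad i=1,\dots,n. \tag{2}
$$
The $\xi_i$ are fixed unknown points of a compact interval $I$, and $\beta$ lies in a compact convex set $\mathcal B\subset\mathbb R^p$. We assume:

**V** The $2n$ errors are i.i.d. with mean zero and variance at most $\sigma^2$. Apart from the bound $\sigma$, their distribution is unknown.

**A** The function $g$ is known, is real for real arguments, and is holomorphic and bounded on the complex $3\varrho$-neighborhood of $I\times\mathcal B$ for some $\varrho>0$.

**Con** For a given $a_0>0$ and all $\beta,\beta'\in\mathcal B$,
$$
\frac1n\sum_{i=1}^n\big(g(\xi_i,\beta)-g(\xi_i,\beta')\big)^2\ge a_0^2\|\beta-\beta'\|^2 .
$$

Conditions of the types **V** and **Con** are part of the setting of Zwanzig (1997). Condition **A** is stronger than her Lipschitz conditions, while her condition on the median is not needed. The letters $c,C$ denote positive constants which depend only on $g,I,\mathcal B,a_0,\sigma$ and may change from line to line.

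### 2.1 The model with ordered batches

The indices are divided into $M$ known consecutive batches, with sizes between $n/(2M)$ and $2n/M$.

**O** $\xi_i\le\xi_j$ whenever the batch of $i$ precedes the batch of $j$.

Nothing is assumed within a batch. The case $M=n$ is the complete ordering. Put
$$
\mathcal R_n(M)=\inf_{\widetilde\beta}\ \sup E\|\widetilde\beta-\beta\|,
$$
where the supremum runs over $\beta\in\mathcal B$, the designs with **O** and **Con**, and the error distributions with **V**.

### 2.2 The power law model

For the lower bounds we take
$$
g(\xi,\beta)=\xi^\beta,\qquad I\subset(1,\infty),\quad\mathcal B\subset(0,\infty), \tag{3}
$$
with arbitrary nondegenerate compact intervals $I,\mathcal B$ and $a_0=\ln\min I$. Then **A** holds, and every design satisfies **Con**.

## 3 The minimum contrast estimator

A distribution $G$ on $I$ with mean $u$ is said to have *width* $h$ if $X=\xi-u$ satisfies $|X|\le h$ under $G$. Write
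$$
Y(X)=g(u+X,\beta)-g(u,\beta)=aX+Z(X),\qquad a=\partial_\xi g(u,\beta).
$$
The mean of a batch with design distribution $G$ misses the graph by $EZ(X)$. We first express this gap through certain cumulants, and then show that these can be estimated without knowledge of the error distribution.

Put
$$
\Lambda(s,t)=su+tg(u,\beta)+\ln Ee^{sX+tY(X)}. \tag{4}
$$
The last term is holomorphic and bounded by $1$ for $|s|,|t|\le c/h$. Define the numbers $\psi_{rj}$ by
$$
\Psi(s,t)=\Lambda(s,t)-\Lambda(s,0)-\Lambda(t,0)=\sum_{r,j}\psi_{rj}s^rt^j .
$$
For an integer $k\ge2$ let $U(G,\beta)=(U_1,U_2)$ be the pair of polynomials
$$
U_1(s)=\sum_{j=2}^k\psi_{j-1,1}\frac{s^j}{j},\qquad U_2(s)=-\sum_{j=2}^k\psi_{0j}s^j. \tag{5}
$$

### 3.1 The curvature correction

Let $\mathcal A$ be the Banach algebra of complex polynomials in $s$ modulo $s^{k+1}$, with the norm
$$
\|f\|=\sum_{j=0}^k|f_j|R^j,\qquad R=C_0k^2 .
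$$
Power series are identified with their truncations. Let $\Pi$ delete the constant and linear terms, and put $\mathcal A_2=\Pi\mathcal A$. The derivative $\partial$ has operator norm at most $k/R$, and $Jf=\int_0^sf$ has operator norm at most $R$. Pairs of polynomials carry the maximum of the two norms.

**Lemma 1** *Suppose* **A** *and let $\epsilon>0$. There is a $C_0$ such that for every $k\ge2$ there is a real function $\Gamma(u,U,\beta)$ with the following properties.*

*i) It is defined for real $u$ within distance $\varrho$ of $I$, real $U\in\mathcal A_2^2$ with $\|U\|\le1/200$, and $\beta\in\mathcal B$. Its derivatives of order at most three have norm at most $\epsilon$.*

*ii) If $G$ has mean $u$ and width $h\le c/R$, then $\|U(G,\beta)\|\le CRh$ and*
$$
\Big|\int g(\xi,\beta)\,dG-g(u,\beta)-\Gamma\big(u,U(G,\beta),\beta\big)\Big|\le C(Rh)^{k+1}. \tag{6}
$$

**Proof:** Let $(u,\beta)$ vary in the complex $2\varrho$-neighborhood of $I\times\mathcal B$. The $r$th Taylor coefficient of $Z$ is at most $C^r$ in modulus and vanishes for $r<2$. For large $C_0$ this gives
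$$
R\,\|Z(\partial)\|\le CR(k/R)^2=C/C_0. \tag{7}
$$
For $\lambda\in\mathcal A_2$ with $\|\lambda\|\le1$ define
$$
N_1(\lambda)=-a^{-1}\Pi J\big(e^{-\lambda}Z(\partial)e^\lambda\big)\quad\text{if }|a|>1/40,
$$
$$
N_2(\lambda)=\Pi\ln H_\lambda\quad\text{if }|a|<1/8,\qquad H_\lambda(s)=\sum_{r\ge0}\frac{s^r}{r!}\big(Z(\partial)^re^\lambda\big)(as).
$$
Since $e^\lambda-1\in\mathcal A_2$, we have
$$
\|H_\lambda-1\|\le|a|^2(e-1)+e\,(e^{C/C_0}-1)\le1/20
$$
for large $C_0$. Together with (7) this shows that, for large $C_0$, both maps are holomorphic and bounded by $1/16$. By Cauchy's inequality they have Lipschitz constant at most $1/8$ on the ball $\|\lambda\|\le1/2$.

For $\|U\|<1/160$ each of the equations
$$
\lambda=U_1/a+N_1(\lambda),\qquad\qquad\lambda=U_2+N_2(\lambda) \tag{8}
$$
therefore has, in its range of $a$, a unique solution in that ball. Call the solutions $\lambda_1$ and $\lambda_2$. They are uniform limits of iterates, hence holomorphic in $(u,U,\beta)$ and real for real arguments.

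Put $\Gamma_l=(Z(\partial)e^{\lambda_l})(0)$, so that $|\Gamma_l|\le C/C_0$. Take a smooth function $\tau$ with values in $[0,1]$, equal to $1$ for $|a|\le1/20$ and to $0$ for $|a|\ge1/10$. For real arguments set
$$
\Gamma=(1-\tau(a))\,\Gamma_1+\tau(a)\,\Gamma_2 .
$$
Wherever $\Gamma_l$ is used, it is holomorphic on a surrounding ball whose radius does not depend on $k$ or $C_0$. By Cauchy's inequalities the derivatives in i) are at most $C/C_0$. This proves i).

Now let $G$ have width $h\le c/R$. Put $F=Ee^{sX}\in\mathcal A$ and $\lambda^*=\ln F$. Then $\lambda^*\in\mathcal A_2$ and $\|\lambda^*\|\le CRh$. From (4) and (5) we get the exact identities
$$
U_1=a\lambda^*+\Pi J\big(e^{-\lambda^*}E[Z(X)e^{sX}]\big),\qquad U_2=\lambda^*-\Pi\ln Ee^{sY(X)}. \tag{9}
$$
They imply $\|U(G,\beta)\|\le CRh$.

The $\mathcal A$-valued functions $RZ(X)e^{sX}$, $e^{sY(X)}$ and $Z(X)$ are holomorphic in $X$ and bounded by $C$ for $|X|\le1/R$. Replacing them by their Taylor polynomials of degree $k$ in $X$ changes their expectations by at most $C(Rh)^{k+1}$. For any number $b$, the Taylor polynomial of $X^re^{bsX}$ has expectation $(\partial^rF)(bs)$. Thus the three new expectations are
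$$
RZ(\partial)F,\qquad H_{\lambda^*},\qquad (Z(\partial)F)(0).
$$
By (9), $\lambda^*$ solves each applicable equation in (8) up to an error $C(Rh)^{k+1}$. The contraction property gives $\|\lambda_l-\lambda^*\|\le C(Rh)^{k+1}$. Hence $|\Gamma_l-EZ(X)|\le C(Rh)^{k+1}$, which is (6) because $EX=0$. □

### 3.2 The elimination of the error distribution

Let $\varphi(s,t)=Ee^{\mathrm i(sx+ty)}$, where $(x,y)$ follows (2) with $\xi$ drawn from $G$. Since $E|x|+E|y|\le C$, we can fix $t_0\in(0,1]$ such that always $|\varphi-1|\le1/4$ on $[0,t_0]^2$. Let $\mathcal G$ be the grid $\{0,t_0/k,\dots,t_0\}^2$.

**Lemma 2** *Suppose* **V** *and* **A**. *There is a real-linear map $\mathcal L$ from the complex functions on $\mathcal G$ to the real elements of $\mathcal A_2^2$, depending only on $k$ and $t_0$, such that $\|\mathcal Lf\|\le(CR)^k\max|f|$. For every $G$ of width $h\le c/R$ it satisfies*
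$$
\|\mathcal L\ln\varphi-U(G,\beta)\|\le(CRh)^k .
$$

**Proof:** Interpolate $f(s,t)-f(s,0)-f(t,0)$ on $\mathcal G$ by a polynomial $\sum_{r,j\le k}\psi'_{rj}(\mathrm is)^r(\mathrm it)^j$. Define $\mathcal Lf$ by inserting $\operatorname{Re}\psi'_{rj}$ in (5). The absolute values of the coefficients of the $l$th univariate Lagrange polynomial sum to at most
$$
\frac{(2k/t_0)^k}{l!\,(k-l)!}\le C^k .
$$
This gives the first bound.

If $\varphi_\varepsilon$ is the characteristic function of an error, then $\varphi(s,t)=\varphi_\varepsilon(s)\varphi_\varepsilon(t)e^{\Lambda(\mathrm is,\mathrm it)}$. Consequently
$$
\ln\varphi(s,t)-\ln\varphi(s,0)-\ln\varphi(t,0)=\Psi(\mathrm is,\mathrm it)
$$
on $[0,t_0]^2$, since both sides are continuous, vanish at the origin and have the same exponential. By (4), the right side differs from its Taylor polynomial of total degree $k$ by at most $(Ch)^{k+1}$. The interpolation reproduces this polynomial, and the second bound follows. □

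### 3.3 The separation condition

In the rest of this section the batch sizes may lie between $n/(4M)$ and $4n/M$. We suppose **V**, **A**, **Con**, **O** and
$$
(C_1k)^4\le M\le n^{1/10},\qquad (C_1k)^{2k}\le n^{1/10}. \tag{10}
$$
Put $h=M^{-1/2}$. The constant $C_1$ is chosen after $C_0$. By taking it large we make $1/M$, $Rh$ and $(CR)^kn^{-1/8}$ as small as we wish.

For the batch $b$ let $W_b=(\bar x_b,\bar y_b,\widehat\varphi_b)$ consist of the two sample means and the empirical characteristic function on $\mathcal G$. For such a vector $W=(\bar x,\bar y,\widehat\varphi)$ put
$$
\gamma(W,\beta)=g(\bar x,\beta)+\Gamma(\bar x,\mathcal L\ln\widehat\varphi,\beta).
$$
The domain of $\gamma$ is given by Lemma 1 and the requirement $\max|\widehat\varphi-1|\le1/2$.

We use the odd batches to select narrow even ones:
$$
\mathcal S=\{b\text{ even}:\ 1<b<M,\ \ \bar x_{b+1}-\bar x_{b-1}\le h/2\}.
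$$
The estimator is a measurable solution of
$$
\widetilde\beta\in\arg\min_{\beta\in\mathcal B}\ \frac1M\sum_{b\in\mathcal S}\big(\bar y_b-\gamma(W_b,\beta)\big)^2. \tag{11}
$$
If a selected $W_b$ lies outside the domain, let $\widetilde\beta$ be a fixed point of $\mathcal B$.

Denote the true parameter by $\beta^0$. In the Euclidean norm,
$$
E\|W_b-EW_b\|^2\le Ck^2M/n. \tag{12}
$$
Therefore the event $\Omega=\{\max_b\|W_b-EW_b\|\le n^{-1/8}\}$ satisfies
$$
P(\Omega^c)\le Ck^2M^2n^{-3/4}\le Ck^2n^{-1/2}. \tag{13}
$$
Let $\mathcal N$ be the nonrandom set of batches whose empirical design distribution has width $h$.

**Lemma 3** *For suitable $C_0$ and $C_1$ the following holds on $\Omega$. We have $\mathcal S\subset\mathcal N$, and for $b\in\mathcal S$ the segment from $EW_b$ to $W_b$ lies in the domain of $\gamma$. Moreover, for all $\beta\in\mathcal B$,*
$$
\frac1M\sum_{b\in\mathcal S}\big(\gamma(W_b,\beta)-\gamma(W_b,\beta^0)\big)^2\ge c\,\|\beta-\beta^0\|^2. \tag{14}
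$$

**Proof:** Put $u_b=E\bar x_b$, $u_0=\min I$ and $u_{M+1}=\max I$. By **O** the $u_b$ are nondecreasing, and the design points of batch $b$ lie in $[u_{b-1},u_{b+1}]$. By (10), $2n^{-1/8}\le h/4$. Hence on $\Omega$ every $b\in\mathcal S$ has $u_{b+1}-u_{b-1}\le h$ and belongs to $\mathcal N$. By Lemmas 1 and 2, along the segment the second argument of $\Gamma$ has norm at most
$$
CRh+(CRh)^k+2(CR)^kn^{-1/8}\le1/200 .
$$
The other two conditions on the domain hold because $n^{-1/8}$ is small.

An even $b<M$ outside $\mathcal S$ has $u_{b+1}-u_{b-1}\ge h/4$. There are at most $4|I|\sqrt M$ such indices.

For $\beta\ne\beta^0$ the function
$$
f(\xi)=\big(g(\xi,\beta)-g(\xi,\beta^0)\big)^2/\|\beta-\beta^0\|^2
$$
is bounded and Lipschitz, with uniform constants. For even $b<M$ the points of the batches $b-1$ and $b$ lie in $[u_{b-2},u_{b+1}]$. These intervals have total length at most $2|I|$, and at most two batches are left over. So **Con** yields
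$$
a_0^2\le\frac CM\sum_{b<M,\ b\text{ even}}f(u_b)+\frac CM\le\frac CM\sum_{b\in\mathcal S}f(\bar x_b)+Ch .
$$
Thus $M^{-1}\sum_{\mathcal S}f(\bar x_b)\ge c_0^2$, where $c_0>0$ does not depend on $C_0$. Choose $C_0$ according to Lemma 1 with $\epsilon=c_0/2$. Minkowski's inequality then gives (14). □

### 3.4 The approximation

**Lemma 4** *For large $C_1$, under (10),*
$$
E\|\widetilde\beta-\beta^0\|\le(C_1k)^{2k}\big(n^{-1/2}+M^{-k/2}\big). \tag{15}
$$

**Proof:** Put $e(W)=\bar y-\gamma(W,\beta^0)$ and $S(W)=e(W)\nabla_\beta\gamma(W,\beta^0)$. For $b\in\mathcal N$, Lemmas 1 and 2 give
$$
|e(EW_b)|+\|S(EW_b)\|\le(CRh)^k. \tag{16}
$$
Write $\Theta=(CR)^k$. At these points, and on the segments of Lemma 3, the first derivatives of $e$ and $S$ are bounded by $\Theta$ and the second derivative of $S$ by $\Theta^2$. In particular $\max_{\mathcal S}|e(W_b)|$ is as small as we wish on $\Omega$.

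Let $d=\widetilde\beta-\beta^0$. We compare the values of the contrast in (11) at $\widetilde\beta$ and $\beta^0$, use (14), and expand $\gamma$ in $\beta$. On $\Omega$ this gives
$$
c\|d\|^2\le2\|d\|\,\Big\|\frac1M\sum_{b\in\mathcal S}S(W_b)\Big\|+C\|d\|^2\max_{b\in\mathcal S}|e(W_b)| .
$$
The last term can be absorbed on the left. Expanding $S$ and using (16), we obtain on $\Omega$
$$
c\|d\|\le(CRh)^k+\Big\|\frac1M\sum_{b\in\mathcal S\cap\mathcal N}S'(EW_b)(W_b-EW_b)\Big\|+\frac{\Theta^2}M\sum_{b=1}^M\|W_b-EW_b\|^2 .
$$
The right side is defined on the whole sample space. The set $\mathcal S$ depends only on the odd batches, so given $\mathcal S$ the terms of the middle sum are independent and centered. By (12), the last two terms have expectations at most $Ck\Theta n^{-1/2}$ and $Ck^2\Theta^2M/n\le Ck^2\Theta n^{-1/2}$. The contribution of $\Omega^c$ is bounded by (13), since $\mathcal B$ is compact. Inserting $R=C_0k^2$ and $h=M^{-1/2}$ gives (15). □

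## 4 Designs which cannot be distinguished

Consider the power law (3) with $N(0,\sigma^2)$ errors. Fix positive integers $\nu,q$ such that $\nu/q$ is an interior point of $\mathcal B$, and put $T=q^{-1}\ln I$. For a distribution $G$ of $z\in T$ let $Q_{G,\eta}$ be the law of
$$
\big(e^{qz}+\varepsilon_2,\ e^{(\nu+\eta)z}+\varepsilon_1\big).
$$
This is an observation $(x,y)$ with $\beta=(\nu+\eta)/q$. For small $\eta$ the exponents in the monomials $e^{rqz}e^{j(\nu+\eta)z}$ cluster at the integers. We use this to compensate a change of $\eta$ by a change of $G$. Write $\chi(Q',Q)^2=\int(dQ'/dQ-1)^2dQ$.

**Lemma 5** *There are constants $c_1\le1\le C_2$ with the following property. Let $m,K$ be integers with $1\le m\le c_1\ln K$, and let $0<\eta,\zeta\le1$. Let $G$ be a distribution on $T$, and $T'\subset T$ an interval of length $\ell>0$. Then there is a real function $v$ supported by $T'$ with*
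$$
\int v\,dz=0,\qquad \ell\sup|v|\le\zeta\,(C_2m/\ell)^{mK}, \tag{17}
$$
*such that, if $G'=G+v\,dz$ is nonnegative,*
$$
\chi\big(Q_{G',\eta},Q_{G,(1+\zeta)\eta}\big)\le\zeta\big(C_2^{mK}\eta^m+K^{-c_1K}\big). \tag{18}
$$

**Proof:** Put $N=mK$ and $F(w)=\int e^{wz}dG$. For integers $l\ge0$ let
$$
f_l(w)=F\big(w+\zeta(w-l)\big)-F(w).
$$
Then $|f_l(w)|\le\zeta C^{1+l+|w|}$ for complex $w$.

Let $\phi$ be the convolution of $N+1$ uniform densities on intervals of length $\ell/(N+1)$, placed so that its support is $T'$. It has $N-1$ continuous derivatives, and
$$
\ell\sup|\phi^{(r)}|\le(N+1)(4N/\ell)^r,\qquad r<N. \tag{19}
$$
Put $\Phi(w)=\int e^{wz}\phi\,dz$ and $\delta=\min(1/2,1/|T|)$. For $|\operatorname{Im}w|\le\delta$ we have $|\Phi(w)|\ge\cos(1)\,\Phi(\operatorname{Re}w)\ge C^{-1-|w|}$.

Let $P(w)=\sum_{r<N}P_rw^r$ be the real polynomial for which $P-f_l/\Phi$ has a zero of order at least $m$ at $l$, for each $l=0,\dots,K-1$. Put $\omega(w)=\prod_{l<K}(w-l)^m$. For $|t|\ge2K$ the residue theorem gives
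$$
\frac{P(t)}{\omega(t)}=\sum_{l<K}\frac1{2\pi\mathrm i}\oint_{|w-l|=\delta}\frac{f_l(w)\,dw}{\Phi(w)\,\omega(w)\,(t-w)} .
$$
On the $l$th circle $|\omega(w)|\ge\big(\delta^K\,l!\,(K-1-l)!\big)^m\ge(K/C)^N$, whereas $|\omega(t)|\le(2|t|)^N$. With the maximum principle we obtain, for all complex $t$,
$$
|P(t)|\le\zeta C^N(1+|t|/K)^N\le\zeta C^Ne^{m|t|}. \tag{20}
$$
Cauchy's inequality on $|t|=N$, applied to the first bound, yields $|P_r|\le\zeta(Cm)^NN^{-r}$. Define
$$
v=\sum_{r<N}(-1)^rP_r\,\phi^{(r)} .
$$
Its Laplace transform is $D=P\Phi$. Thus $\int v\,dz=D(0)=f_0(0)=0$, and (19) gives the rest of (17).

Let $\Delta_{rj}$ be the difference of the moments of order $(r,j)$ of the two laws in (18), before the errors are added. Put $d=r+j\ge1$ and $l=rq+j\nu\le(q+\nu)d$. Then
$$
\Delta_{rj}=(F+D)(l+j\eta)-F\big(l+j(1+\zeta)\eta\big)=(D-f_l)(l+j\eta).
$$
By (20), $|D-f_l|\le\zeta C^{N+md}$ on the disc $|w-l|\le d$. If $l<K$, this function has a zero of order at least $m$ at the center, and the Schwarz lemma applies. Hence
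$$
|\Delta_{rj}|\le\begin{cases}\zeta C^N\eta^m,& d<K/(q+\nu),\\ \zeta C^{md},& d\ge K/(q+\nu).\end{cases} \tag{21}
$$

Let $\pi'$ and $\pi$ be the densities of the two laws in (18) with respect to $N(0,\sigma^2)^{\otimes2}$. With the Hermite polynomials $H_r$,
$$
\pi'-\pi=\sum_{r+j\ge1}\Delta_{rj}\,\frac{H_r(x/\sigma)H_j(y/\sigma)}{\sigma^{r+j}\,r!\,j!} .
$$
Since the means are bounded, $\pi\ge e^{-C(1+|x|+|y|)}$. Therefore $\|\pi^{-1/2}\|_4\le C$ under the normal law. Also $\|H_r\|_4\le3^{r/2}\sqrt{r!}$ by hypercontractivity, see Janson (1997), Chapter 5. Hölder's inequality now gives
$$
\chi\le C\|\pi'-\pi\|_4\le\sum_{d\ge1}\frac{C^d}{\sqrt{d!}}\max_{r+j=d}|\Delta_{rj}| .
$$
The first range in (21) contributes at most $\zeta C^N\eta^m$. In the second range the terms are at most $\zeta(C^m/\sqrt d)^d\le\zeta K^{-d/4}$, provided that $c_1$ is small. Their sum is at most $\zeta K^{-c_1K}$ for small $c_1$, and (18) follows. □

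## 5 The rates of convergence

### 5.1 The model with ordered batches

**Theorem 1** *Suppose* **A**. *For $2\le M\le n$ and $\kappa=\ln n/\ln M$,*
$$
\mathcal R_n(M)\le C\kappa^{C\kappa}n^{-1/2}.
$$
*Moreover, $\mathcal R_n(M)\le n^{-1/81}$ if $M\ge(\ln n)^5$ and $n$ is large.*

**Proof:** We may suppose that $n$ is large. If $M>n^{1/10}$, merge consecutive batches as evenly as possible into $M'=\lfloor n^{1/10}\rfloor$ batches. They satisfy **O**, their sizes lie between $n/(4M')$ and $4n/M'$, and $\ln n/\ln M'\le11$. So it suffices to treat $M\le n^{1/10}$, with the sizes allowed in Subsection 3.3.

Take $k=\lceil\kappa\rceil\ge10$, so that $M^{-k/2}\le n^{-1/2}$. If $(C_1k)^{2k}\le n^{1/10}$, then also $(C_1k)^4\le n^{1/(5k)}\le M$, and Lemma 4 gives the first assertion. Otherwise $(C_1k)^{10k}n^{-1/2}>1$, and the assertion holds because $\mathcal B$ is bounded.

For the second assertion take $k=\lfloor\ln n/(40\ln\ln n)\rfloor$. Then $C_1k\le\ln n$ and (10) holds. The right side of (15) is at most $n^{-9/20}+(\ln n)^{-k/2}\le n^{-1/81}$. □

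### 5.2 The power law model

The lower bound remains valid if the statistician is given, for each design point, a short interval containing it.

**Theorem 2** *Consider (3) with known $N(0,\sigma^2)$ errors. Suppose that the set of admissible designs contains a product $I_1\times\dots\times I_n$ of subintervals of $I$ of length $|I|/M$. For $n\ge n_0$ every estimator satisfies*

*i) $\displaystyle\sup_{\xi,\beta}E|\widetilde\beta-\beta|\ge c\,\kappa^{c\kappa}n^{-1/2}$, if $\ln n\le M\le n$;*

*ii) $\displaystyle\sup_{\xi,\beta}E|\widetilde\beta-\beta|\ge n^{-C\sqrt\rho}$ with $\rho=\dfrac{\ln(M\ln\ln n)}{\ln\ln n}$, if $1\le M\le\ln n$.*

**Proof:** The interval $T_i=q^{-1}\ln I_i$ has length at least $c/M$. Apply Lemma 5 with $T'=T_i$ to the uniform distribution $G_i$ on $T_i$. By (17), the resulting $G_i'$ is a distribution on $T_i$ as soon as
$$
\zeta\le(C_3mM)^{-mK}, \tag{22}
$$
for a suitable $C_3\ge C_2$.

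Draw the design points independently, either from the $G_i$ with $\beta=(\nu+(1+\zeta)\eta)/q$, or from the $G_i'$ with $\beta=(\nu+\eta)/q$. All designs so obtained are admissible, and for small $\eta$ both parameters lie in $\mathcal B$. Suppose that the right side of (18) is at most $n^{-1/2}$. Then the two laws of the sample have $\chi^2\le e-1$, so their total variation distance is less than $2/3$. The two error probabilities of any test sum to at least $1/3$, and consequently
$$
\sup_{\xi,\beta}E|\widetilde\beta-\beta|\ge c\,\zeta\eta. \tag{23}
$$

i) For bounded $\kappa$ it suffices to fix the design and compare two parameters at distance $cn^{-1/2}$. For large $\kappa$ take
$$
m=2,\qquad K=\lfloor\kappa/8\rfloor,\qquad\eta=K^{-c_1K/2},\qquad\zeta=\frac{n^{-1/2}}{2C_2^{2K}\eta^2}.
$$
Then (18) is at most $n^{-1/2}$. Since $K\le\ln n\le M$ and $M^{4K}\le\sqrt n$, we have $\zeta\le n^{-1/2}M^K\le M^{-3K}$. This implies (22) for large $n$. Finally
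$$
\zeta\eta=\tfrac12\,n^{-1/2}K^{c_1K/2}C_2^{-2K}\ge n^{-1/2}\kappa^{c\kappa}.
$$

ii) Take
$$
m=\lceil\rho^{-1/2}\rceil,\qquad K=\Big\lceil\frac{2\ln n}{c_1\ln\ln n}\Big\rceil,\qquad\eta=n^{-1/m},
$$
and define $\zeta$ by equality in (22). For large $n$ we have $\rho\le2$, $m\le1+\sqrt{\ln\ln n}\le c_1\ln K$ and $K^{-c_1K}\le1/n$. Thus $\eta$ is small and (18) is at most $2/n$. Furthermore
$$
\ln\frac1{\zeta\eta}=\frac{\ln n}m+mK\ln(C_3mM)\le\Big(\frac1m+Cm\rho\Big)\ln n\le C\sqrt\rho\,\ln n .
$$
Now (23) completes the proof. □

The theorem applies under **O**: divide $I$ into $M$ equal parts and assign the $b$th part to batch $b$. Together with Theorem 1 this proves (1). It applies equally to every partial ordering of the indices whose chains have at most $M$ elements. In that case assign the $b$th part to $i$ if the longest chain ending at $i$ has $b$ elements. So no order restriction with chains of that length can improve on the form of the rate in (1).

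**Corollary 1** *In the power law model with $M=M_n$ ordered batches:*

*i) $\mathcal R_n(M)=O(n^{-1/2})$ if and only if $\liminf\ln M/\ln n>0$.*

*ii) $\mathcal R_n(M)=n^{-1/2+o(1)}$ if and only if $\ln M/\ln\ln n\to\infty$.*

*iii) A polynomial rate is attainable if $M\ge(\ln n)^5$, and is not attainable if $\ln M/\ln\ln n\to0$.*

*The upper bounds in these statements hold in every model with* **A**.

**Proof:** The upper bounds follow from Theorem 1. For ii) note that $\kappa\ln\kappa/\ln n\le\ln\ln n/\ln M$ when $M\ge3$.

The hypothesis of Theorem 2 is preserved when $M$ is increased. If the condition in i) fails, apply Theorem 2 i) with $\max(M,\lceil\ln n\rceil)$ in place of $M$. Then $\kappa\to\infty$ along a subsequence. If the condition in ii) fails, then $M\le(\ln n)^b$ along a subsequence, for some $b\ge1$. Apply Theorem 2 i) with $\lceil(\ln n)^b\rceil$, for which $\kappa^{c\kappa}$ exceeds a fixed positive power of $n$. The negative part of iii) is Theorem 2 ii). □

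We have not determined the best constants in the exponents of (1), nor the smallest power of $\ln n$ which suffices in iii). The lower bounds cannot hold for every regression function, as Wald's estimator for the straight line shows.

### 5.3 An ordering with exceptions

Instead of a coarse ordering which is certain, the experimenter may have a complete ordering which occasionally fails.

**Corollary 2** *Consider (3) with known normal errors. Let $\xi^*\in I^n$ be a known increasing design. Admit all designs in $I^n$ which differ from $\xi^*$ in at most $n\epsilon_n$ coordinates, where $\epsilon_n\le1$ and $n\epsilon_n\to\infty$. Then every estimator has maximal risk at least $\epsilon_nn^{-o(1)}$.*

**Proof:** Let $G_i$ put mass $1-\epsilon_n/2$ at $q^{-1}\ln\xi_i^*$ and spread the rest uniformly over $T$. Apply Lemma 5 with $T'=T$. Use the parameters from the proof of Theorem 2 ii) for $M=1$, except that $\zeta$ is multiplied by $\epsilon_n/2$. By (17) each $G_i'$ is a distribution, and it has the same atom as $G_i$.

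Under both laws the number of exceptions is binomial with mean $n\epsilon_n/2$. The design is therefore admissible with probability tending to one, and (23) remains valid for large $n$. □

Let $0<\theta<1/2$. By Theorem 1, $n^\theta$ correctly ordered batches give the rate $n^{-1/2}$. By Corollary 2, a complete ordering with $n^{1-\theta}$ exceptions at unknown places gives at best $n^{-\theta-o(1)}$.

## References

[1] C. Butucea and M.-L. Taupin (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* **44,** 393–421.

[2] T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39,** 1012–1041.

[3] J. Chen, J. Gu and S. Kwon (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

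[4] K. S. Evdokimov and A. Zeleneev (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

[5] R. C. Geary (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad.* A **47,** 63–76.

[6] S. Janson (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[7] A. Kukush and S. Zwanzig (1996). On inconsistency of the least squares estimator in nonlinear functional error-in-variables models. Technical Report 12, Institute of Mathematical Stochastics, University of Hamburg.

[8] O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113,** 221–253.

[9] S. M. Schennach and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108,** 177–186.

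[10] M.-L. Taupin (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* **29,** 66–93.

[11] A. Wald (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* **11,** 284–300.

[12] K. M. Wolter and W. A. Fuller (1982). Estimation of nonlinear errors-in-variables models. *Ann. Statist.* **10,** 539–548.

[13] S. Zwanzig (1997). On $L_1$-norm estimators in nonlinear regression and in nonlinear error-in-variables models. In *$L_1$-Statistical Procedures and Related Topics,* IMS Lecture Notes – Monograph Series **31.**
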